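# Credit Attribution and Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with counterfactual credit attribution must name the training examples on which its output depends. Livni, Moran, Nissim and Pabbaraju introduced this requirement and bounded the number of credits by $O(d\log n)$, for a class of VC dimension $d$ and $n$ correctly labeled examples. We determine how much of this bound survives when labels are noisy.

At every fixed noise rate in $(0,1/2)$, exactly three behaviors occur. Learning to error $\alpha$ takes $\Theta(1)$ credits if the class is finite, $\Theta(\log(1/\alpha))$ credits if it is infinite with finite star number, and $\Theta(1/\alpha)$ credits otherwise. The worst case over classes of VC dimension $d$ is $\Theta(d/\alpha)$. Thus no infinite class admits a bound independent of the accuracy, and halfplanes, which need three credits without noise, need $\Theta(1/\alpha)$ with it. The lower bounds hold for randomized, improper learners with arbitrarily many examples, and they extend to approximate attribution.

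## 1 Introduction

Counterfactual credit attribution, proposed by Livni, Moran, Nissim and Pabbaraju [14], asks a learning algorithm to publish a list of training examples together with its model. An example may be left off the list only if the algorithm could have done without it. A credited example may call for a license or a payment, so the notion is useful only when the list is short. The main positive result of [14] is that $O(d\log n)$ credits suffice for PAC learning, and its authors ask whether the dependence on $n$ can be removed.

That result assumes that every label is correct, which is rarely true of a corpus with many owners. One might expect a little random noise to be harmless. Flipping each label with probability $1\%$, for instance, increases the sample complexity by at most a logarithmic factor.

We show that the effect on attribution is much larger, and we determine it up to constant factors for every class. Under noise, a logarithmic number of credits is necessary for every infinite class. It is sufficient only for classes of finite star number, a condition that already excludes intervals and halfplanes. Informally, the reason is the following.

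> A credit can witness that an example is present, but it cannot witness that examples are missing. Under noise, a shortage of examples may be the only evidence for the target.

Earlier negative results concern other aspects of attribution. The $\Omega(1/\alpha)$ bound of [14] requires the credited examples to be selected in a differentially private way. Cohen and Zhang [4] show that attribution does not compose and is hard to add to an existing model. Recent lower bounds for stable compression, surveyed in [8, §1.2], are quadratic or exponential in $d$. None of these gives a bound that grows with the accuracy for a fixed class, when the selection and the output hypothesis are unrestricted.

## 2 Definitions and Examples

Let $\mathcal Z=\mathcal X\times\{0,1\}$ and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. We ignore measurability; the reader may take $\mathcal X$ to be countable. For $A\subseteq\mathcal X$ we write $D(A)$ for $D(A\times\{0,1\})$. We write $p\approx_{\varepsilon,\delta}q$ if $p(E)\le e^\varepsilon q(E)+\delta$ and $q(E)\le e^\varepsilon p(E)+\delta$ for all events $E$.

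A mechanism $M$ maps each finite sequence $S$ over $\mathcal Z$ to a random pair $(h,R)$. Here $h:\mathcal X\to\{0,1\}$ is arbitrary, and $R$ is the set of credited entries of $S$. Entries keep their identity when others are deleted, and equal examples in different positions are different entries. Appendix B shows that Theorem 1 does not depend on this convention.

> **Definition 1 (Counterfactual Credit Attribution [14]).** $M$ is an $(\varepsilon,\delta)$-CCA if the following holds for every $S$ and every entry $i$ with $\Pr[i\in R]<1$:
> $$\big(M(S)\mid i\notin R\big)\ \approx_{\varepsilon,\delta}\ M(S_{-i}),$$
> where $S_{-i}$ is $S$ with entry $i$ deleted. An *exact* CCA is a $(0,0)$-CCA.

Fix $0<\eta<1/2$, and put
$$\gamma=1-2\eta,\qquad \rho=\frac{\eta}{1-\eta}.$$
A distribution $D$ on $\mathcal Z$ is *$\eta$-noisy with target $c\in\mathcal H$* if $\Pr[y\ne c(x)\mid x]\le\eta$ for all $x$. This is Massart noise. Our lower bounds use only random classification noise, in which equality holds for all $x$.

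Let $\mathrm{err}(h)=D(h\neq c)$ and $L_D(h)=\Pr_D[h(x)\ne y]$. Then
$$\gamma\cdot\mathrm{err}(h)\le L_D(h)-L_D(c)\le \mathrm{err}(h).\tag{1}$$

> **Definition 2 (Credit Complexity).** $M$ is an *$(\alpha,\eta)$-learner for $\mathcal H$ with $n$ examples and $k$ credits* if it credits at most $k$ entries of every input of length $n$, and for every $\eta$-noisy $D$ its output on $S\sim D^n$ satisfies $\mathrm{err}(h)\le\alpha$ with probability at least $0.9$. We let $k_{\mathcal H}(\alpha,\eta)$ be the least $k$ achieved by an exact CCA for some $n$.

The *star number* $\mathfrak s$ of Hanneke and Yang [9] is the supremum of all $s$ for which there are points $x_1,\dots,x_s$ and hypotheses $h_0,\dots,h_s\in\mathcal H$ such that, for $i,j\ge 1$, $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$. It is at least the VC dimension.

**Example 1 (Thresholds).** The class $\{1[x\le t]\}$ has $\mathfrak s=2$. Without noise, it suffices to credit the largest positive example.

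**Example 2 (Singletons and Halfplanes).** Singletons over an infinite domain have $\mathfrak s=\infty$. So do halfplanes, as points on a circle show. Without noise, one positive example suffices for singletons, and three support vectors suffice for halfplanes [2].

To see what noise does to singletons, give the target point $\rho$ times the mass of each other point. All points then produce positive examples at the same rate. The target stands out only by producing fewer negative examples.

Livni et al. draw an analogy between attribution and active learning, but bounds do not transfer directly in either direction. A CCA may read every label before deciding what to credit. Indeed, noiseless singletons need one credit but $\Omega(1/\alpha)$ label queries [9]. Conversely, an active learner uses unlabeled points for free, while a CCA must credit the points it uses.

## 3 Main Theorems

**Guiding Question.** *Which classes can be learned from noisy labels with logarithmically many credits? Which can be learned with a bounded number?*

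Our first theorem answers both questions.

> **Theorem 1 (A Trichotomy for Credit Attribution).** Let $\mathcal H$ have finite VC dimension and at least two members, and fix $0<\eta<1/2$. As $\alpha\to0$,
> $$k_{\mathcal H}(\alpha,\eta)=\begin{cases}\Theta(1)&\text{if $\mathcal H$ is finite,}\\ \Theta(\log(1/\alpha))&\text{if $\mathcal H$ is infinite and }\mathfrak s<\infty,\\ \Theta(1/\alpha)&\text{if }\mathfrak s=\infty.\end{cases}$$
> The constants depend on $\mathcal H$ and $\eta$. The upper bounds are attained by deterministic mechanisms.

Empirical risk minimization (ERM) learns a fixed class from $n=O(\alpha^{-1}\log(1/\alpha))$ noisy examples. At this sample size the third case requires $\Omega(n/\log n)$ credits, and further examples do not reduce the requirement.

The closest earlier result is due to Hanneke and Yang [9]. They show that the star number separates polylogarithmic from nearly linear label complexity in noisy active learning. Their upper bounds use free unlabeled data and carry extra logarithmic factors, and Theorem 1 requires us to avoid both.

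Our lower bounds are explicit in the noise rate, and they allow positive $\varepsilon$ and $\delta$.

> **Theorem 2 (Lower Bounds for Approximate Attribution).** Let an $(\varepsilon,\delta)$-CCA be an $(\alpha,\eta)$-learner for $\mathcal H$ with $n$ examples and $k$ credits. Put $\tau=(\varepsilon+\delta)n$.
>
> 1. If $\mathcal H$ is infinite, then $\displaystyle k\ge\frac{1}{2\ln(1/\rho)}\ln\frac1{16\alpha(1+\tau)}$.
> 2. For every $\mathcal H$, $\ k+\tau\ge 0.3\,\big(\min\{\mathfrak s,\lfloor\rho/(10\alpha)\rfloor\}-1\big)$.

Both growing lower bounds in Theorem 1 therefore persist when $\tau\le\alpha^{-0.99}$, for example when $\varepsilon=0$ and $\delta\le1/n$. Some dependence on $\tau$ is necessary, since finite classes are privately learnable with no credits [13]. The noise rate may also vanish: already at $\eta=\sqrt\alpha$, exact attribution for halfplanes takes $\Omega(1/\sqrt\alpha)$ credits.

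We next consider the dimension. A subscript $\eta$ marks constants that depend only on $\eta$.

> **Theorem 3 (Dependence on the Dimension).** For all $d\ge1$ and $\alpha\le\alpha_0(\eta)$:
>
> 1. The maximum of $k_{\mathcal H}(\alpha,\eta)$ over classes of VC dimension $d$ is $\Theta_\eta(d/\alpha)$.
> 2. Some class of VC dimension $d$ and star number at most $2d$ has $k_{\mathcal H}(\alpha,\eta)=\Omega_\eta(d\log(1/\alpha))$.

So even in the logarithmic case, the full product of dimension and logarithm in the bound of [14] can be necessary under noise.

Our mechanisms use the order of their input, and the last theorem shows that they must. Call $M$ *symmetric* if reordering the input does not change the joint law of the hypothesis and the credited entries.

> **Theorem 4 (Ignoring the Order Costs a Logarithm).** Suppose $\mathfrak s=\infty$. Let $M$ be a symmetric exact CCA that credits at most $k$ entries of every input and is an $(\alpha,\eta)$-learner for all sufficiently large $n$. Then $k=\Omega_\eta(\alpha^{-1}\log(1/\alpha))$ as $\alpha\to0$.

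Up to a constant, such a mechanism credits as many examples as ERM needs in total. The mechanisms behind Theorem 1 satisfy every assumption on $M$ here except symmetry.

## 4 Technical Background and Proofs

We use three standard facts about families of VC dimension at most $d$, where $d\ge1$.

- **(F1)** If all sets in the family lie in a set of probability $p$, the expected largest deviation of their frequencies in $m$ samples from their probabilities is at most $C_0\sqrt{dp/m}$, for an absolute constant $C_0\ge 1$. This follows from symmetrization and the $O(\sqrt{dN})$ bound on Rademacher sums over $N$ points. Also, $O((d+\log(1/\beta))/t^2)$ examples estimate all risks to within $t$ with probability $1-\beta$. See [1, §3].
- **(F2)** Under $\eta$-noise, ERM on $O_\eta(d\log(2/t)/t)$ examples has error at most $t$ with probability $0.99$ [15].
- **(F3)** There is a deterministic learner whose expected error on $m$ noiseless examples is at most $d/(m+1)$ [10].

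Since randomized attributors do not compose [4], we build our learners from one deterministic operation. A *search* specifies a region $A\subseteq\mathcal X$ and a starting place, which is either the beginning of $S$ or an entry returned earlier. It returns the first later entry whose point lies in $A$, and it *fails* if there is none.

A *search program* is a deterministic algorithm that accesses $S$ only through searches. It sees the returned examples and their relative order, but not their positions. It credits every returned entry. Deleting an entry that is never returned changes no answer, so **every search program is an exact CCA**.

The *frontier* is the furthest entry returned so far, and initially the beginning of $S$. To *draw* from $A$ is to search for $A$ from the frontier. The *stream* of $A$ opened at a given moment consists of the entries in $A$ that lie beyond the frontier at that moment. Let $F$ be the union of the regions of all searches that have failed so far.

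**Lemma 5 (Fresh data).** *Run a search program that makes at most $k$ searches on $S\sim D^n$.*

1. *Given the history, a newly opened stream of $A$ is an initial segment of an infinite i.i.d. sequence with law $D(\cdot\mid A\setminus F)$. It is empty if $D(A\setminus F)=0$.*
2. *For every $\zeta>0$ and $n\ge n_0(k,\zeta)$, the final $F$ satisfies $D(F)\le\zeta$ with probability at least $1-\zeta$.*

Write $e(g)=D(\{g\ne c\}\setminus F)$, which can only decrease during a run. The next lemma adapts the knockout tournament of Feige, Raghavan, Peleg and Upfal [6].

**Lemma 6 (Selection).** *Let $D$ be $\eta$-noisy. Given $N$ hypotheses, one of which has $e(g)\le e_0$, a search program can use $O_\eta(N)$ draws to select one that, with probability at least $0.99$, ends with $e\le(5/\gamma)^{\lceil\log_2N\rceil}e_0$.*

Both lemmas are proved in Appendix A. For finite $\mathcal H$, apply Lemma 6 to all of $\mathcal H$ with $e_0=0$. The winner has error at most $D(F)$, so Lemma 5 gives
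$$k_{\mathcal H}(\alpha,\eta)=O_\eta(|\mathcal H|).\tag{2}$$

### 4.1 Upper Bound: Finite star number implies logarithmically many credits

In this subsection $1\le\mathfrak s<\infty$, and constants depend on $\mathfrak s$ and $\eta$. For a finite set $Q$ of labeled points, let $V(Q)$ be the set of hypotheses in $\mathcal H$ consistent with $Q$. Let $\Delta(Q)$ be the set of points on which two members of $V(Q)$ disagree. The following facts are known [9], and Appendix A gives short proofs.

**Lemma 7.** *Let $c\in\mathcal H$ and let $P$ be a distribution on $\mathcal X$.*

1. *If $V(Q)\neq\emptyset$, then $V(Q')=V(Q)$ for some $Q'\subseteq Q$ of size at most $\mathfrak s$.*
2. *If $Q$ consists of $m$ independent points from $P$ labeled by $c$, then $\mathbb E\,P(\Delta(Q))\le\mathfrak s/(m+1)$.*
3. *The union of the sets $\{h\ne c\}$, over $h\in\mathcal H$ with $P(h\ne c)\le r$, has mass at most $\mathfrak s(\mathfrak s+1)r$.*

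As in [3], we repeatedly sample from $\Delta(Q)$ and add labels to $Q$, aiming to halve the mass of $\Delta(Q)$ each time. Making every step reliable would cost an extra factor of $\log\log(1/\alpha)$. Instead we let steps fail with constant probability, and we check longer stretches with increasing care, in the spirit of Schulman's rewinding technique [16]. By Lemma 7(1), a stretch of any length can be checked by testing $\mathfrak s$ labels.

**Scores and tests.** For a distribution $P$ on $\mathcal Z$ and $x\in\Delta(\emptyset)$, define
$$\sigma_P(x,y)=\inf_{h\in\mathcal H:\,h(x)\ne y}L_P(h)-\inf_{h\in\mathcal H}L_P(h).$$
If $P$ is $\eta$-noisy with target $c$, then (1) and Lemma 7(3) give
$$\sigma_P(x,1-c(x))=0,\qquad P\{x:\sigma_P(x,c(x))<t\}\le\mathfrak s(\mathfrak s+1)t/\gamma.\tag{3}$$
Set
$$m=1000\,\mathfrak s,\qquad t_j=\frac{2^{-j}\gamma}{1000\,m\,\mathfrak s(\mathfrak s+1)},\qquad\beta_j=10^{-4}\,2^{-j}.$$
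By (F1) there are integers $m_j\ge m$, with $m_j=O((j+1)4^j)$, such that $m_j$ examples estimate all risks to within $t_j/10$ except with probability $8^{-j}\beta_j$. Call a stream *$j$-misleading* if it has at least $m_j$ entries and its first $m_j$ entries miss this accuracy.

A *claim* is a labeled point $(x,y)$ tagged with a stream. It is *true* if $y=c(x)$. Its *score* is $\sigma_P(x,y)$, where $P$ is the law of that stream from Lemma 5. The claim *passes test $j$* if the stream has at least $m_j$ entries and the score computed from the empirical distribution of the first $m_j$ is at least $3t_j/4$.

If the stream is long enough and not $j$-misleading, the empirical score is within $t_j/5$ of the score. In that case,
$$\text{score}\ge t_j\ \Longrightarrow\ \text{the claim passes test }j\ \Longrightarrow\ \text{score}\ge t_{j+1}.\tag{4}$$

**The procedure.** Each call receives a set $Q$ of claims and returns a set of new claims. Calls to $\mathrm{Refine}_0$ are *base calls*.

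- $\mathrm{Refine}_0(Q)$: Open the stream of $\Delta(Q)$ and read its first $m_0$ entries. If there are fewer, return $\emptyset$. Otherwise consider the claims $(x,0)$ and $(x,1)$ for its first $m$ points, tagged with this stream, and return those that pass test $0$.
- $\mathrm{Refine}_j(Q)$, for $j\ge1$: For $i=1,\dots,8$, let $N_i=\mathrm{Refine}_{j-1}(Q\cup N_1\cup\dots\cup N_{i-1})$. If $V(\bigcup_iN_i)=\emptyset$, return $\emptyset$. Otherwise choose $N\subseteq\bigcup_iN_i$ with $|N|\le\mathfrak s$ and $V(N)=V(\bigcup_iN_i)$. Return $N$ if all its claims pass test $j$, and $\emptyset$ if not.

The maximum number $q_j$ of searches satisfies $q_0\le m_0$ and $q_j\le8q_{j-1}+\mathfrak s m_j$. Hence $q_j=O(8^j)$. Induction on $j$ also gives the following property.

$(\ast)$ *If a call with input $Q$ returns $N$, and a claim of $N$ was created by a base call with input $Q'$, then $V(Q\cup N)\subseteq V(Q')$.*

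**Measuring progress.** A call is *sound* if all claims in its input are true. A call of level $j$ is *clean* if all claims it returns have score at least $t_{j+1}$. By (3), such claims are true.

Let $\phi(Q)=D(\Delta(Q)\setminus F)$, evaluated with the current $F$. We make one exception: once a search in the stream of a sound base call has failed, we set $\phi\equiv0$.

Consider a call of level $j$ with input $Q$ and output $N$. Let $\phi_0$ be $\phi(Q)$ at its start, and let $\phi_1\le\phi_0$ be $\phi(Q\cup N)$ at its end. Its *gain* is $0$ if it is not clean. Otherwise its gain is
$$\min\{1,\ 8^{-j}\log_2(\phi_0/\phi_1)\},$$
which we read as $1$ when $\phi_1=0$.

**Lemma 8.** *Given the history at its start, every call of level $j$ is clean with probability at least $1-\beta_j$, and every sound call has expected gain at least $0.99$.*

*Proof.* A call of level $j$ opens $8^j$ streams. By Lemma 5(1) and a union bound, none is $j$-misleading, except with probability $\beta_j$. If none is, the call is clean by (4). This argument does not require the streams to be independent.

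For the gain, first take a sound base call. If $\phi_0=0$, its gain is $1$ whenever it is clean. Otherwise extend its stream to an infinite i.i.d. sequence with law $P$. By (3), Lemma 7(2) and Markov's inequality, the following hold together with probability at least $p_0=0.997-\beta_0$:

- the first $m_0$ examples estimate all risks to within $t_0/10$;
- the true claims $N^*$ on the first $m$ points all have score at least $t_0$;
- $P(\Delta(N^*))\le1/2$.

Assume these. If the actual stream has fewer than $m_0$ entries, the call returns $\emptyset$ and $\phi_1=0$. Otherwise it returns $N^*$, and $\phi_1\le\phi_0/2$ because $\Delta(Q\cup N^*)\subseteq\Delta(Q)\cap\Delta(N^*)$. In both cases the gain is $1$.

Now suppose that sound calls of level $j-1$ have expected gain at least $p_{j-1}$, and take a sound call of level $j$. Let $G_i$ be the gain of its $i$-th subcall if that subcall is sound, and let $G_i=1$ otherwise. Then $\mathbb E\,G_i\ge p_{j-1}$.

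Except with probability $8\beta_{j-1}+\beta_j$, all eight subcalls are clean and no stream opened during the call is $j$-misleading. On this event all eight subcalls are sound. Every claim in $\bigcup_iN_i$ is true and has score at least $t_j$, and by $(\ast)$ it was created by a sound base call.

If a stream runs out during test $j$, the call returns $\emptyset$ with $\phi_1=0$, so its gain is $1$. Otherwise all tests pass by (4). The call is then clean and $V(Q\cup N)=V(Q\cup\bigcup_iN_i)$. The logarithms telescope, so the gain is at least $\frac18\sum_iG_i$.

We may therefore take $p_j=p_{j-1}-8\beta_{j-1}-\beta_j$. This gives $p_j\ge0.997-9\sum_i\beta_i>0.99$. ∎

**Proposition 9.** *If $\mathfrak s<\infty$, then $k_{\mathcal H}(\alpha,\eta)=O(\log(1/\alpha))$.*

*Proof.* Let $J$ be least with $8^J\ge4\log_2(1/\alpha)$, and compute $N=\mathrm{Refine}_J(\emptyset)$. Collect as candidates one member of $V(N)$ and one member of $V(Q)$ for the input $Q$ of each base call, skipping empty sets. Apply Lemma 6 to these at most $8^J+1$ candidates. In total we make $O(8^J)=O(\log(1/\alpha))$ searches.

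By Lemma 8 and Markov's inequality, the gain is at least $1/2$ with probability at least $0.98$. One of two things has then happened. Either $c\in V(N)$ and $D(\Delta(N)\setminus F)\le2^{-8^J/2}\le\alpha^2$, or some sound base call has $\Delta(Q)\subseteq F$. In both cases some candidate has $e\le\alpha^2$.

Use Lemma 5(2) with $\zeta=\min\{\alpha/2,0.01\}$. For large $n$, with probability at least $0.96$, the winner has error at most $\alpha^2(\log(1/\alpha))^{O(1)}+\alpha/2$. This is at most $\alpha$ when $\alpha$ is small. ∎

### 4.2 Upper Bound: $O(d/\alpha)$ credits always suffice

We first learn a rough hypothesis, then find a small region that contains almost all of its mistakes, and finally learn again inside that region.

To recognize a mistake we resample the cell of a point in a fine partition, following [12, 9]. We build the partition by running a learner on all labelings of a sample, following [11]. Two features avoid logarithmic losses. A point that the rough hypothesis labels correctly is dismissed at constant expected cost, and the region is assembled in rounds whose costs form a geometric series.

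**Proposition 10.** *If $\mathcal H$ has VC dimension $d\ge1$, then $k_{\mathcal H}(\alpha,\eta)=O_\eta(d/\alpha)$.*

*Proof.* Constants in this proof depend only on $\eta$. For sufficiently small $a$ we achieve error $O(a)$ with $O(d/a)$ draws, which suffices after rescaling. We first analyze the program on an infinite input, where draws from regions of positive mass are fresh samples from the conditional distributions.

*Step 1: a rough hypothesis.* Let $r=a^{1/3}$, and draw $O(d/r^2)$ examples. With probability $0.99$ they estimate all risks to within $r/2$. Let $\mathcal G\subseteq\mathcal H$ consist of the hypotheses whose empirical risk is within $r$ of the minimum, and fix $g\in\mathcal G$. Then $c\in\mathcal G$, and by (1) every member of $\mathcal G$ has error at most $2r/\gamma$. Write $Y=\{g\ne c\}$.

*Step 2: cells.* Draw $\lceil d/a\rceil$ examples. Run the learner of (F3) on every labeling of their points that $\mathcal H$ realizes. Let $\Pi$ be the finite partition of $\mathcal X$ generated by the resulting predictors. With probability $0.99$, one of these predictors, $c_0$, has error at most $100a$. From now on we condition on the success of Steps 1 and 2.

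Let $W$ be the union of $\{c_0\ne c\}$, the null cells, and the cells in which $\{c_0\ne c\}$ has conditional mass above $\gamma/4$. Then $D(W)\le500a/\gamma$. For $x\notin W$, a draw from the cell of $x$ has label $c(x)$ with probability at least
$$(1-\gamma/4)(1-\eta)\ge\tfrac12+\tfrac\gamma4.\tag{5}$$

A *probe* draws a point $x$ from $\mathcal X$, and then draws examples from the cell of $x$ one at a time. It stops as soon as a strict majority of their labels equal $g(x)$. If this has not happened within $T=\lceil8\gamma^{-2}\ln(1/a)\rceil$ draws, it stops and *flags* $x$. For $x\notin W$ this is a biased random walk, and (5) gives two cases.

- If $x\notin Y$, the walk has expected length at most $2/\gamma$. By Hoeffding's inequality, $x$ is flagged with probability at most $e^{-T\gamma^2/8}\le a$.
- If $x\in Y$, the gambler's ruin formula shows that $x$ is flagged with probability at least $1-\frac{1/2-\gamma/4}{1/2+\gamma/4}\ge\gamma/2$.

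A probe thus uses at most $1+2/\gamma+T\cdot D(W\cup Y)=O(1)$ draws in expectation. Let $\nu(B)$ be the probability that a probe flags a point of $B$, and put $a'=501a/\gamma$. For every $U\subseteq\mathcal X$,
$$\nu(\mathcal X\setminus Y)\le a',\qquad D(Y\setminus U)\le D(W)+\tfrac2\gamma\,\nu(\mathcal X\setminus U).\tag{6}$$

*Step 3: covering the mistakes.* Let $U_0=\emptyset$ and $\ell=\lfloor\log_2(1/(4a'))\rfloor$. In round $t=0,\dots,\ell-1$, make $n_t=\lceil64C_0^2d\,2^t\rceil$ probes. Choose $h_t\in\mathcal G$ to maximize the number of probes that flag a point of $\{h_t\ne g\}\setminus U_t$. Set $U_{t+1}=U_t\cup\{h_t\ne g\}$.

Let $u_t=\mathbb E\,\nu(\mathcal X\setminus U_t)$. The sets $\{h\ne g\}\setminus U_t$ form a family of VC dimension at most $d$. By (6), the choice $h=c$ would leave $\nu$-mass at most $a'$ uncovered. The empirical maximizer does worse by at most twice the largest deviation, so (F1) and Jensen's inequality give
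$$u_{t+1}\le a'+2C_0\sqrt{d\,u_t/n_t}.$$
If $u_t\le2^{-t}$, each term on the right is at most $2^{-t}/4$. By induction, $u_\ell\le2^{-\ell}\le8a'$.

Put $U=U_\ell$. By Markov's inequality and (6), $D(Y\setminus U)=O(a)$ with probability $0.99$. Also $D(U)\le v$, where $v=4\ell r/\gamma$. This step makes $O(d2^\ell)=O(d/a)$ probes.

*Step 4: learning inside $U$.* Draw $O(d(v/a)\log(1/a))$ examples from $U$. This is $O(d/a)$, since $v=O(a^{1/3}\log(1/a))$. Output their ERM on $U$ and $g$ elsewhere.

If $D(U)\ge a$, then by (F2), with probability $0.99$, the ERM has conditional error at most $a/v$. If $D(U)<a$, the labels on $U$ do not matter. In both cases the total error is $O(a)$.

*Finite inputs.* Stop the program if a search fails, or if the number of draws reaches $100$ times our bound on its expectation. In that event output $g$, or anything if $g$ is not yet defined. The budget is reached with probability at most $0.01$.

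A probe advances the frontier by at most $1+T|\Pi|$ entries in expectation, and $|\Pi|$ is bounded in terms of $d$ and $a$. If $D(U)\ge a$, each draw in Step 4 advances it by at most $1/a$ in expectation. If $D(U)<a$, a failure in Step 4 is harmless. So for $n\ge n_0(d,a,\eta)$, a harmful failure has probability at most $0.01$. The failure probabilities in the proof sum to less than $0.1$. ∎

### 4.3 Lower Bound: Thinning the input

We compare different distributions by deleting examples until they produce the same input.

Fix $M$ and $n$, and let $\tau=(\varepsilon+\delta)n$. Let $\mu$ be a finitely supported measure on $\mathcal Z$ with total mass $|\mu|\le1$. Form a sequence from $n$ independent trials, each of which contributes $z$ with probability $\mu(z)$ and nothing with probability $1-|\mu|$. Let $M_\mu$ be the law of the hypothesis that $M$ outputs on this sequence. We assume no accuracy on these shorter inputs.

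**Lemma 11 (Thinning).** *Let $M$ be an $(\varepsilon,\delta)$-CCA, let $D$ be finitely supported, and let $\mu\le D$. Draw $S=(z_1,\dots,z_n)\sim D^n$ and $(h,R)\sim M(S)$. For every set $E$ of hypotheses,*
$$M_\mu(E)\ \ge\ \mathbb E\Big[1[h\in E]\prod_{i\in R}\frac{\mu(z_i)}{D(z_i)}\Big]-\tau(1-|\mu|).$$

*Proof.* For probabilities $p,q$, the inequality $p\le e^\varepsilon q+\delta$ implies $p\le q+\varepsilon+\delta$. So for every sequence $S$, entry $i$, and event $E'$ concerning $(h,R)$,
$$\Pr_{M(S)}[E'\text{ and }i\notin R]\le\Pr_{M(S_{-i})}[E']+\varepsilon+\delta.$$
This also holds if $i$ is always credited. Deleting the entries of a set $B$ one at a time gives
$$\Pr_{M(S)}[h\in E,\ R\cap B=\emptyset]\le\Pr_{M(S_{-B})}[h\in E]+(\varepsilon+\delta)|B|.$$
Now draw $S\sim D^n$ and put each $i$ in $B$ independently with probability $1-\mu(z_i)/D(z_i)$. Then $S_{-B}$ is distributed as the sequence that defines $M_\mu$, and $\mathbb E|B|=n(1-|\mu|)$. Given $S$ and $(h,R)$, the probability that $R\cap B=\emptyset$ is the product in the statement. Taking expectations proves the lemma. ∎

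Under noise, samples from different targets can be thinned to one common law while each entry is kept with probability at least $\rho$. This permits a packing argument like those used in differential privacy [7], with a loss that is exponential in the number of credits.

*Proof of Theorem 2(1).* Let $u=\sqrt{\alpha(1+\tau)}$. We may assume $u<1/4$, since otherwise the bound is trivial.

Fix a point $x_0$, and choose $N=\lceil1/u\rceil$ distinct hypotheses $c_1,\dots,c_N\in\mathcal H$ that agree at $x_0$. Repeatedly choose a point that separates two hypotheses not yet separated. This gives a set $W\not\ni x_0$ of at most $N-1\le1/u$ points on which all $N$ are distinct.

Give each point of $W$ mass $2\alpha$, for a total of at most $2\alpha/u\le 2u<1$, and give the remaining mass to $x_0$. Let $D_i$ label these points by $c_i$ and flip each label with probability $\eta$. Under $D_i$, a hypothesis of error at most $\alpha$ lies in $E_i=\{h:h=c_i\text{ on }W\}$. The sets $E_i$ are disjoint.

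Let $\mu$ agree with all the $D_i$ at $x_0$, and let $\mu(x,y)=2\alpha\eta$ for $x\in W$ and both labels $y$. Then $\rho D_i\le\mu\le D_i$, and $\tau(1-|\mu|)\le2\alpha\tau/u\le2u$. Lemma 11 gives $M_\mu(E_i)\ge0.9\rho^k-2u$ for every $i$.

Some $i$ has $M_\mu(E_i)\le1/N\le u$. Hence $\rho^k\le4u$, which is the claimed bound. ∎

For the linear bound we use the distributions of Example 2. We average over pairs of targets, as in the argument for *proper* stable compression of singletons in [8, §1.2]; see also [2]. Noise is what makes such an argument apply to improper learners.

**Lemma 12.** *Let $b\ge1$ and $2\le s\le\rho/(10\alpha)$. Suppose there are distinct points $x_{t,i}$, for $t\in[b]$ and $i\in[s]$, and a labeling $f$ of them, with the following property. For each $\theta\in[s]^b$, some $c_\theta\in\mathcal H$ differs from $f$ exactly at the points $x_{t,\theta_t}$. Then every learner as in Theorem 2 satisfies $k+\tau\ge0.3\,b(s-1)$.*

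*Proof.* Let $w=1/(b(s-1+\rho))$. Define $D_\theta$ by giving mass $\rho w$ to each point $x_{t,\theta_t}$ and mass $w$ to each other point, labeling by $c_\theta$, and flipping with probability $\eta$. Since $\rho(1-\eta)=\eta$, for $x=x_{t,i}$ we have
$$D_\theta(x,1-f(x))=\eta w,\qquad D_\theta(x,f(x))=\begin{cases}\rho^2(1-\eta)w&i=\theta_t,\\(1-\eta)w&i\ne\theta_t.\end{cases}\tag{7}$$

Let $E_{t,i}$ be the set of hypotheses that, among $x_{t,1},\dots,x_{t,s}$, differ from $f$ exactly at $x_{t,i}$. Under $D_\theta$, each $t$ with $h\notin E_{t,\theta_t}$ contributes at least $\rho w\ge10\alpha/b$ to the error. A successful output therefore has at most $b/10$ such indices. For uniformly random $t$, it follows that $h\in E_{t,\theta_t}$ with probability at least $0.81$.

Choose $\theta$, $t$ and $j\ne\theta_t$ uniformly. Let $\theta'$ be $\theta$ with coordinate $t$ changed to $j$, and let $\mu=\min(D_\theta,D_{\theta'})$. By (7), $D_\theta-\mu$ is supported on the single example $z=(x_{t,j},f(x_{t,j}))$ and has mass at most $w$. Lemma 11 gives
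$$M_\mu(E_{t,\theta_t})\ge\Pr_{D_\theta}[h\in E_{t,\theta_t}]-\Pr_{D_\theta}[\text{a copy of $z$ is credited}]-\tau w.$$
Given $\theta$, the example $z$ is uniform over $b(s-1)$ possibilities, and a run credits at most $k$ of them. Therefore
$$\mathbb E\,M_\mu(E_{t,\theta_t})\ge0.81-\frac{k+\tau}{b(s-1)}.$$

Exchanging $\theta$ and $\theta'$ preserves both their joint law and $\mu$. Since $E_{t,\theta_t}$ and $E_{t,\theta'_t}$ are disjoint, the left side is at most $1/2$. The lemma follows. ∎

*Proof of Theorem 2(2).* Let $s=\min\{\mathfrak s,\lfloor\rho/(10\alpha)\rfloor\}$. The bound is trivial if $s<2$. Otherwise apply Lemma 12 with $b=1$ to a star of size $s$, taking $f=h_0$. ∎

*Proof of Theorem 1.* The upper bounds are (2) and Propositions 9 and 10. For infinite classes, the lower bounds are Theorem 2 with $\tau=0$. For finite classes, an exact CCA that credits nothing behaves as it does on the empty input. It therefore cannot learn two targets that differ at a point of mass one, so $k\ge1$. ∎

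*Proof of Theorem 3.* The upper bound in part 1 is Proposition 10. For the lower bound, take the indicators of subsets of $\mathbb N$ of size at most $d$. Apply Lemma 12 with $b=d$, $f=0$ and $s=\lfloor\rho/(10\alpha)\rfloor$.

For part 2, take $d$ independent thresholds, $c_\theta(t,x)=1[x\le\theta_t]$ on $[d]\times\mathbb N$. This class has VC dimension $d$ and star number at most $2d$. Let $q=\lfloor\alpha^{-1/2}\rfloor$, use the uniform marginal on $[d]\times[q]$, and flip labels with probability $\eta$.

A Hamming ball of radius $d/2$ in $[q]^d$ has at most $2^dq^{d/2}$ elements. So a greedy choice gives at least $(\sqrt q/2)^d$ vectors that pairwise differ in more than $d/2$ coordinates. For $\alpha\le1/16$, their hypotheses are more than $1/(2q)\ge2\alpha$ apart, so the sets of successful outputs are disjoint.

Lemma 11 with $\mu\equiv\eta/(dq)$ gives each of these sets $M_\mu$-probability at least $0.9\rho^k$. Hence $0.9\rho^k(\sqrt q/2)^d\le1$, and $k=\Omega_\eta(d\log(1/\alpha))$. ∎

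### 4.4 Lower Bound: Symmetric mechanisms

*Proof of Theorem 4.* Let $s=\lfloor\rho/(10\alpha)\rfloor\ge2$. Take the distributions $D_1,\dots,D_s$ and the disjoint sets $E_1,\dots,E_s$ from Lemma 12 with $b=1$. Success under $D_i$ implies $h\in E_i$. By (7), there is one measure $\lambda$ such that $D_i$ equals $\lambda$ except at $\bar z_i=(x_i,f(x_i))$, where $D_i(\bar z_i)=\rho^2\lambda(\bar z_i)$.

Let $n\to\infty$ with everything else fixed. Let $S^*$ contain $\lceil n\lambda(z)+n^{2/3}\rceil$ copies of each $z$ in the support of $\lambda$, and draw $(h,R)\sim M(S^*)$.

For each $i$ and large $n$, there is a sequence on which $M$ outputs a member of $E_i$ with probability at least $0.8$, and in which every $z$ occurs $nD_i(z)\pm n^{2/3}$ times. Let $T_i$ be a uniformly random subsequence of $S^*$ with the same counts. By symmetry, $M(T_i)$ has the same success probability.

Iterating Definition 1 shows that, for fixed $T_i$, the law of $M(S^*)$ conditioned on $R\subseteq T_i$ is $M(T_i)$, whenever the condition has positive probability. Hence
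$$\Pr[h\in E_i]\ge0.8\,\Pr[R\subseteq T_i].$$

Let $r_i$ be the number of copies of $\bar z_i$ in $R$. Since $|R|\le k$, we have $\Pr[R\subseteq T_i\mid R]=(1+o(1))\rho^{2r_i}$, uniformly in $R$. Sum over $i$ and use convexity together with $\sum_ir_i\le k$:
$$1\ge(0.8-o(1))\,\mathbb E\sum_i\rho^{2r_i}\ge(0.8-o(1))\,s\,\rho^{2k/s}.$$
Thus $k\ge s\ln(0.8s)/(2\ln(1/\rho))$. ∎

## 5 Conclusion

Under any fixed positive rate of label noise, the cost of exact attribution is determined by whether the class is finite and whether its star number is finite. A logarithmic number of credits is the best possible for every infinite class, and it is out of reach for intervals and halfplanes.

These results do not settle the noiseless question of [14], and Theorem 2 gives no bound once $(\varepsilon+\delta)n$ exceeds $1/\alpha$. We have also not optimized the sample sizes of our learners, or the dependence of the constants on $\eta$ and $\mathfrak s$. It would be interesting to know whether the optimal number of credits and the optimal sample size can be attained together.

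## A Supplementary Proofs

*Proof of Lemma 5.* For the analysis, include the positions of the returned entries in the history. A given history occurs exactly when the entries up to the frontier satisfy a certain condition and no later entry has its point in $F$. Given the history, the later entries are therefore i.i.d. from $D(\cdot\mid\mathcal X\setminus F)$. Padding them with infinitely many further samples proves part 1.

For part 2, let $r$ be the number of entries beyond the frontier, and let $\xi=\zeta/(2k)$. A search for $A$ can move the frontier only to the first of these $r$ entries that lies in $A$. The probability that this is the $i$-th of them is non-increasing in $i$. So, except with probability $\xi$, at least $\lfloor\xi r\rfloor$ entries remain after the search.

It follows that, except with probability $\zeta/2$, we have $r\ge r_0$ throughout the run, where $r_0=r_0(n,k,\zeta)$ tends to infinity with $n$. While $r\ge r_0$, a search with $D(A\setminus F)>\zeta/k$ fails with probability at most $e^{-\zeta r_0/k}$. If no such search fails, then $D(F)\le\zeta$. Take $n$ so large that $ke^{-\zeta r_0/k}\le\zeta/2$. ∎

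*Proof of Lemma 6.* Repeat candidates until their number is a power of two, and run a knockout tournament. A match between $g$ and $g'$ in round $i\ge1$ draws $\lceil8\gamma^{-2}(i+5)\rceil$ examples from $B=\{g\ne g'\}$. The hypothesis that fits more labels advances. Ties and failed searches are resolved by a fixed rule. The number of draws is $O(N\gamma^{-2}\sum_i i2^{-i})=O_\eta(N)$.

Consider a match involving $g$. If a search fails, then $B\subseteq F$ afterwards, and both players have the same value of $e$. If $D(B\setminus F)\le4e(g)/\gamma$, then both have $e\le(5/\gamma)e(g)$.

If instead $D(B\setminus F)>4e(g)/\gamma$, then $g$ agrees with $c$ on at least a $1-\gamma/4$ fraction of $B\setminus F$. As in (5), it fits each label with probability at least $1/2+\gamma/4$. By Hoeffding's inequality, the probability that the match is completed and $g$ does not advance is at most $e^{-(i+5)}$.

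Follow the path from the promised candidate to the final. Along it, the winner's value of $e$ grows by a factor of at most $5/\gamma$ per round, except with probability $\sum_{i\ge1}e^{-(i+5)}<0.01$. ∎

*Proof of Lemma 7.* (1) Take a minimal $Q'\subseteq Q$ with $V(Q')=V(Q)$. For each element of $Q'$, some hypothesis violates that element and no other. Together with any $h_0\in V(Q)$, these hypotheses form a star.

(2) Among $m+1$ points labeled by $c$, a point that lies in $\Delta$ of the other $m$ belongs to every subset with the same version space. By (1) there are at most $\mathfrak s$ such points, and exchangeability gives the bound.

(3) Let the union have mass $u>0$. Draw $x_1,\dots,x_{\mathfrak s+1}$ independently from $P$ conditioned on it. For each $i$ choose $h_i$, depending only on $x_i$, with $h_i(x_i)\ne c(x_i)$ and $P(h_i\ne c)\le r$. For $j\ne i$ we have $\Pr[h_i(x_j)\ne c(x_j)]\le r/u$. If $u>\mathfrak s(\mathfrak s+1)r$, then with positive probability none of these events occurs. This gives a star of size $\mathfrak s+1$, a contradiction. ∎

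## B Repeated examples

Definition 1 can also be read so that crediting an example credits all of its copies. The two readings agree on inputs without repetitions, and Theorem 1 holds under both.

Search programs satisfy both readings, so the upper bounds are unchanged. The proof of Lemma 12 deletes only copies of one example, and it discards every run that credits a copy of that example. It is therefore unchanged as well.

It remains to treat infinite classes with $\mathfrak s<\infty$. By [5], a binary matrix with sufficiently many distinct rows contains, after permuting rows and columns, a large identity matrix, complemented identity matrix, or triangular threshold matrix. The first two give large stars. Hence $\mathcal H$ realizes thresholds on arbitrarily many points.

Given $n$, let $N=\lfloor1/(3\alpha)\rfloor$. Use the uniform marginal on $Nq$ such points, with $q$ so large that $n$ samples are distinct with probability $0.99$. Choose $N$ thresholds spaced $q$ points apart. They are at least $3\alpha$ apart, so their sets of successful outputs are disjoint. Apply the proof of Lemma 11 with $\mu\equiv\eta/(Nq)$, counting only samples without repetitions. This gives $0.89\rho^kN\le1$, and hence $k=\Omega_\eta(\log(1/\alpha))$.
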